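\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amssymb,amsmath,amsthm,xspace}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newcommand{\RBIS}{\textsc{Rbis}\xspace}
\newcommand{\CMS}{\textsc{Cms}\xspace}

\title{Online Search with Query-Based Predictions:\\ A Short Proof by Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online search, a seller sees prices from a known range $[m,M]$ one at a time and must commit to one of them. Suppose the seller may first ask $n$ comparison queries about the best price, and that at most $H$ responses are wrong. Angelopoulos, Kamali and Zhang proved that competitive ratio $(M/m)^{2^{2H-n/2}}$ is attainable whenever $H\le n/4$. They use a backtracking search in a binary tree, and a later improvement relies on a theorem about R\'enyi--Ulam games.

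We give a short proof that needs neither. The algorithm always queries a weighted median, and discards two responses whenever they contradict each other. One estimate on the total weight gives the better ratio $(M/m)^{\varphi^{4H-n}}$, where $\varphi$ is the golden ratio. Cancellation also gives short, self-contained proofs of the later improvement, and of the original bound for the original algorithm.
\end{abstract}

\section{Introduction}

A seller in the \emph{online search} problem is offered one price per day for a single item. Accepting a price ends the game, a rejected price is lost, and the last price must be taken if the item is still unsold. The \emph{competitive ratio} is the largest possible ratio of the best price to the accepted one. If the seller knows only that prices lie in $[m,M]$, the optimal deterministic ratio is $\sqrt{M/m}$~\cite{EFKT}.

Angelopoulos, Kamali and Zhang~\cite{AKZ} let the seller ask $n$ adaptive queries, at most $H$ of which are answered incorrectly. Their main technical result (Theorem~6 of the arXiv version) states that for every $H\le n/4$, their algorithm \emph{Robust Binary Interval Search} (\RBIS) has competitive ratio at most
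\begin{equation}\label{eq:target}
(M/m)^{2^{2H-n/2}}.
\end{equation}
Building on Disser and Kratsch~\cite{DK}, \RBIS walks in a binary tree, rechecks earlier decisions, and backtracks when a check fails. Its analysis uses two lemmas that attribute errors to moves, case by case. Related walks have been analyzed through their distance to the target~\cite{FRPU,DK,KSCM}.

Angelopoulos and Kamali~\cite[Theorem~5]{AK} later obtained, for $H\le n/2$, the ratio
\begin{equation}\label{eq:AK}
(M/m)^{1/(\lfloor 1/\delta\rfloor+1)},\qquad\text{where}\quad
\delta=2^{-(n-H)}\sum_{j=0}^{H}\binom{n-H}{j}.
\end{equation}
They use the search strategy of Rivest et al.~\cite{RMKWS} as a black box, and deduce~\eqref{eq:target} from~\eqref{eq:AK} by estimating the binary entropy function.

\subsection{Contribution}

\paragraph{A simpler proof}
Querying a weighted median quickly shrinks the \emph{measure} of the set of possible best prices. The seller, however, needs a set of small \emph{diameter}, and contradictory responses can break the set into distant pieces. We observe that discarding contradictory pairs removes this obstacle. The set then remains an interval, and at most $H$ queries are wasted, because every discarded pair contains an error. This proves a bound stronger than~\eqref{eq:target}, in the same model and for the same range of $H$ (Theorem~\ref{th:main}). The proof has no tree, no checkup queries, no binomial estimates and no auxiliary lemmas.

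\paragraph{Two complements}
With other weights, the same argument proves~\eqref{eq:AK} from first principles (Theorem~\ref{th:binomial}). Since the theorem of~\cite{AKZ} names a particular algorithm, we also prove it for \RBIS itself (Theorem~\ref{th:rbis}). That proof keeps the error count of~\cite{AKZ}, but cancellation replaces the case analysis. Theorem~\ref{th:main} uses neither complement.

\paragraph{Origins of the ideas}
Querying the median of a reweighted density goes back to Horstein~\cite{Hor}, and our weight estimate is the usual one for multiplicative weights~\cite{LW}. See~\cite{DTUW,PPS} for such methods in searching with adversarial errors. The weights in Theorem~\ref{th:binomial} are those of Berlekamp~\cite{Ber} and Rivest et al.~\cite{RMKWS}. Discarding conflicting pairs is the idea of the Boyer--Moore majority algorithm~\cite{BM}. As we recall them, the liar-game strategies of~\cite{SW,DGW} also set aside inconsistent groups of responses while maintaining nested intervals, much as in our proof of Theorem~\ref{th:rbis}. Our contribution is the use of cancellation to keep the weights of a median search unimodal, which we have not seen elsewhere.

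\subsection{Notation and definitions}

The integers $n\ge1$ and $H\ge0$ and the bounds $0<m<M$ are known to the algorithm. Write the best price as $p^*=m(M/m)^x$, with $x\in[0,1]$. A \emph{query at} $q\in(0,1)$ asks whether $p^*\le m(M/m)^q$, that is, whether $x\le q$. We identify a \emph{response} with the set $[0,q]$ or $(q,1]$ in which it claims that $x$ lies. Thus at most $H$ responses fail to contain $x$. A \emph{median} of a nonnegative step function $g$ on $[0,1]$ is a point $q\in(0,1)$ with $\int_0^q g=\int_q^1 g$. One exists by continuity.

Suppose the algorithm finds an interval $I\ni x$, of length $|I|$. It then accepts the first price that is at least the \emph{reservation price} $m(M/m)^{\inf I}$. Such a price appears, since $p^*$ is one. Hence
\begin{equation}\label{eq:ratio}
p^*/(\text{accepted price})\ \le\ (M/m)^{x-\inf I}\ \le\ (M/m)^{|I|}.
\end{equation}

\section{Query-based Predictions}

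\subsection{Cancelling Median Search algorithm}

\paragraph{Algorithm description}
Let $\varphi=(1+\sqrt5)/2$ and $\beta=\varphi^{-3}=\sqrt5-2$, so that $(1+\beta)/2=1/\varphi$. \emph{Cancelling Median Search} (\CMS) keeps a multiset $S$ of responses and a count $c$ of discarded pairs. At any time, let
\[
\ell(y)=c+\#\{R\in S: y\notin R\},\qquad y\in[0,1].
\]
The full procedure is Algorithm~\ref{alg:cms}.

\begin{algorithm}[ht]
\caption{Cancelling Median Search (\CMS)}\label{alg:cms}
\begin{algorithmic}[1]
\State $S\gets\emptyset$, \ $c\gets0$
\For{$i\gets1$ to $n$}
  \State query at the median of $y\mapsto\beta^{\ell(y)}$, and let $R$ be the response
  \If{$R$ is disjoint from some member of $S$}
    \State delete one such member, discard $R$, and add $1$ to $c$ \Comment{cancellation}
  \Else
    \State add $R$ to $S$ \Comment{insertion}
  \EndIf
\EndFor
\State \Return the reservation price $m(M/m)^{\inf I}$, where $I=\{y:\ell(y)\le H\}$
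\end{algorithmic}
\end{algorithm}

\paragraph{Analysis}
We show that $I$ is a short interval containing $x$.

\begin{theorem}\label{th:main}
If $H\le n/4$, then the competitive ratio of \CMS is at most
\[
(M/m)^{\varphi^{4H-n}}\ \le\ (M/m)^{2^{2H-n/2}}.
\]
\end{theorem}

\begin{proof}
\emph{$I$ contains $x$.} Each of the $c$ discarded pairs contains a wrong response, and each member of $S$ that misses $x$ is a further wrong response. Hence $c\le\ell(x)\le H$.

\emph{$I$ is an interval.} The members of $S$ are finitely many pairwise intersecting intervals, so they have a common point $z$. As $y$ moves away from $z$ in either direction, it can leave members of $S$ but cannot enter any, so $\ell(y)$ never decreases.

\emph{$I$ is short.} The weight $W=\int_0^1\beta^{\ell(y)}\,dy$ is initially $1$. An insertion multiplies half of the weight by $\beta$, so it multiplies $W$ by $(1+\beta)/2=1/\varphi$. A cancellation adds $1$ to $c$ and removes just one member of $S$, so it decreases no $\ell(y)$ and does not increase $W$. There are $n-c\ge n-H$ insertions, so at the end
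\[
\varphi^{-3H}|I|\ =\ \beta^H|I|\ \le\ W\ \le\ \varphi^{H-n}.
\]
Since $\varphi>\sqrt2$ and $4H\le n$, we get $|I|\le\varphi^{4H-n}\le2^{2H-n/2}$. Now apply~\eqref{eq:ratio}.
\end{proof}

The function $\ell$ has at most $n$ jumps. If they are kept sorted, each median takes $O(n)$ arithmetic operations, for a total of $O(n^2)$. This is more than the $O(n)$ of \RBIS.

\subsection{Binomial weights}

The first two steps of the proof above hold at all times, wherever the queries are placed. We may therefore change the weights freely.

\begin{theorem}\label{th:binomial}
Let $H\le n/2$, and let $\delta$ be as in~\eqref{eq:AK}. With at most $n$ comparison queries one can attain competitive ratio at most $(M/m)^{\delta/(1+\delta)}$, and hence the ratio in~\eqref{eq:AK}.
\end{theorem}

\begin{proof}
Let $f_r(j)$ be the probability of at most $H-j$ heads in $r$ fair coin tosses. It is nonincreasing in $j$, and $f_r(j)=\frac12\bigl(f_{r-1}(j)+f_{r-1}(j+1)\bigr)$ for $r\ge1$. Process responses as in \CMS, but stop after $n-H$ insertions. Since $c\le H$, this takes at most $n$ queries. When $r$ insertions remain, let $W=\int_0^1f_r(\ell)$, and if $r\ge1$, query at a median of $g=f_{r-1}(\ell)-f_{r-1}(\ell+1)$.

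As before, a cancellation does not increase $W$. An insertion replaces $W$ by
\[
\int_0^1f_{r-1}(\ell)-\frac12\int_0^1g\ =\ \int_0^1f_r(\ell),
\]
so it leaves $W$ unchanged. Initially $W=f_{n-H}(0)=\delta$, and finally $W=\int_0^1f_0(\ell)=|I|$. Thus $I$ is an interval of length at most $\delta$ that contains the target.

Now let $t=\delta/(1+\delta)$, and run this search on the target $x'=\max\{0,(x-t)/(1-t)\}$. A query about $x'$ at $q$ is a query about $x$ at $t+(1-t)q$. Use the reservation price $m(M/m)^{t+(1-t)\inf I}$. If $x\ge t$, then $x$ lies in the interval $t+(1-t)I$, of length at most $(1-t)\delta=t$, and~\eqref{eq:ratio} applies. If $x<t$, then every price is within a factor $(M/m)^t$ of $p^*$.
\end{proof}

\subsection{Robust Binary Interval Search algorithm}

\paragraph{Algorithm description}
We restate \RBIS, as defined in the text of~\cite{AKZ}, in our notation. Each node $v$ of a complete binary tree of height $n$ carries an interval $I_v$. The root carries $[0,1]$, and the children of $v$ carry the halves of $I_v$, with the midpoint in the left half. The search starts at the root.

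An iteration at $v$ begins with a \emph{main query} at the midpoint of $I_v$, whose response selects a child $w$. A \emph{checkup query} is then asked at the endpoint that $I_w$ shares with $I_v$, unless this endpoint is $0$ or $1$. (This endpoint is the midpoint of the nearest ancestor at which the path turned the other way, called $anc(v)$ in~\cite{AKZ}.) If there is no checkup, or if its response contains $I_w$, the search \emph{moves down} to $w$. Otherwise it \emph{moves up} to the parent of $v$. An iteration that cannot be completed within the $n$ queries is ignored.

Suppose the search ends at $u$, having moved up $\mu$ times. Let $a$ be the node $H-\mu$ levels above $u$, or the root if there is no such node. The reservation price is $m(M/m)^{\inf I_a}$.

\paragraph{Analysis}
Here we cancel opposite moves along the same edge.

\begin{theorem}[\cite{AKZ}]\label{th:rbis}
If $H\le n/4$, then the competitive ratio of \RBIS is at most $(M/m)^{2^{2H-n/2}}$.
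\end{theorem}

\begin{proof}
The responses of a move down to a node $v$ assert that $x\in I_v$, and those of a move up from $v$ assert that $x\notin I_v$. Cancel each move up against the preceding move down along the same edge. Each of these $\mu$ disjoint pairs contains a wrong response. Hence $\mu\le H$, and at most $H-\mu$ of the remaining moves make a false assertion.

The remaining moves form the path from the root to $u$. If $x\notin I_a$, then $a$ is not the root, and the last $H-\mu+1$ of these moves all make false assertions. This is impossible, so $x\in I_a$.

The first iteration uses one query and every other uses at most two, so there are $k\ge n/2$ moves. Node $u$ has depth $k-2\mu$, so $a$ has depth at least $k-2\mu-(H-\mu)\ge n/2-2H$. Thus $|I_a|\le2^{2H-n/2}$, and~\eqref{eq:ratio} applies.
\end{proof}

\section{Conclusion}

Once contradictory responses are discarded in pairs, the candidates for the best price form an interval, and the standard weight estimate bounds its length. The prices enter the proof of Theorem~\ref{th:main} only through~\eqref{eq:ratio}. The argument therefore applies to any problem in which one bounded real parameter must be estimated from comparisons with a bounded number of errors.

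\end{document}
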